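# Limits of Nonlinear Feature Extraction for Universal Hypothesis Testing with Noisy Alternates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mismatched universal test reduces each observation to $d$ features. Huang and Meyn showed that a few nonlinear features can serve a very large number of nearly singular alternate distributions, and posed the choice of features as a rank-constrained optimization problem. We ask how much of this saving survives when the alternates are noisy. The following results hold for arbitrary features and for observations of any dimension:

(i) For Gaussian hypotheses with a Gaussian unknown mean, no $d$ features give a better average exponent of missed detection than $d$ linear features and one quadratic feature.

(ii) For a Gaussian channel with fixed signal-to-noise ratio, the value of the rank-constrained problem is $O(d\log d)$. Linear features achieve order $d$.

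(iii) For $p$ words observed through a noisy discrete channel, a fixed fraction of the optimal exponent of missed detection requires order $\log p$ features, and this number suffices.

## I. Introduction

### A. Mismatched Universal Test

Suppose that i.i.d. observations are to be tested against a known distribution $\pi^0$, and that the alternate distribution $\pi^1$ is unknown. Let $\mathcal F$ be the linear span of features $\psi=(\psi_1,\dots,\psi_d)$, and write $\langle\mu,f\rangle$ for the mean of $f$ under $\mu$. The mismatched divergence is

$$D^{\rm MM}_{\mathcal F}(\mu\|\pi):=\sup_{f\in\mathcal F}\bigl\{\langle\mu,f\rangle-\log\langle\pi,e^f\rangle\bigr\}.$$

It is at most the Kullback-Leibler divergence, by the variational inequality

$$\langle\mu,f\rangle\le D(\mu\|\pi)+\log\langle\pi,e^f\rangle. \tag{1}$$

The mismatched universal test [2] rejects $\pi^0$ when $D^{\rm MM}_{\mathcal F}(\Gamma\|\pi^0)\ge\eta$, where $\Gamma$ is the empirical distribution. On a finite observation space with full supports, two numbers describe the ends of its error tradeoff:

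1. $D^{\rm MM}_{\mathcal F}(\pi^1\|\pi^0)$ is the limit of the statistic under $\pi^1$. It is the supremum of the thresholds at which $\pi^1$ is detected.
2. $D^{\rm MM}_{\mathcal F}(\pi^0\|\pi^1)$ is the supremum over $\eta>0$ of the exponent of missed detection. This follows from Cramér's theorem, since the acceptance region for $\langle\Gamma,\psi\rangle$ shrinks to $\langle\pi^0,\psi\rangle$ as $\eta\downarrow0$.

### B. Feature Extraction for Noisy Alternates

Let the possible alternates be $\{\pi^x\}$, weighted by the law of a random index $X$. Huang and Meyn [1] proposed to select features by solving

$$\max\bigl\{\mathsf E\,D^{\rm MM}_{\mathcal F}(\pi^X\|\pi^0):\ \dim\mathcal F\le d\bigr\}. \tag{2}$$

Their motivation was that a low-dimensional exponential family can contain many distinguishable distributions. For example, take the alternates to be the point masses on $\{0,1\}^n$, with $\pi^0$ uniform. Their construction retains the entire divergence $n\log2$ with two features.

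This example has no noise. Suppose instead that each coordinate is corrupted. *Can one nonlinear feature still do the work of many coordinates?*

The data processing inequality does not decide this, because one real feature can encode the whole observation. A direct covering argument is not available either, because neither the features nor their coefficients are subject to any bound.

### C. Contributions

Section II solves the Gaussian problem for the exponent of missed detection, up to one feature. The answer has the form of the Eckart-Young theorem: the loss is a sum over discarded singular values. Section III treats the objective (2) and determines its growth in $d$ up to a logarithm. Section IV transfers both bounds to finite observation spaces. This gives a converse to the suggestion in [1] that about $\log p$ features can serve $p$ alternates.

Objectives close to (2) appear in sufficient dimensionality reduction [3] and in contrastive learning with a bilinear critic [4]. For weak dependence, optimal features are given by a singular value decomposition [5]. Gaussian contrastive learning is studied as a low-rank matrix approximation problem in [6]. The dimension at which a bilinear model becomes exact is studied in [7], and for Gaussian data in [8]. Our setting differs in that the dependence may be strong, the features are arbitrary, and $d$ may be far too small for exact representation. We know of no earlier bound of nearly linear order in $d$ in this setting.

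The proof in Section II uses a discrete-time form of Eldan's stochastic localization [9]. The idea of withholding a few directions in order to preserve constraints is taken from [10], [11]. Section III combines Lewis's position [12], a matrix moment inequality [13], and an information bound from [14]. Its main new step is to control how Lewis's position changes under Gaussian conditioning.

Throughout, $\gamma$ is the standard Gaussian measure on $\mathbb R^n$, and features are arbitrary functions in $L^2(\pi^0)$. In particular, the upper bounds on divergences cover every finite quantization of the observation. Logarithms are natural, $\|\cdot\|$ is the Frobenius norm, and $C$ denotes an absolute constant that may change from line to line.

## II. The Exponent of Missed Detection

### A. Gaussian Model and Main Result

Let $\pi^0=\mathcal N(\mu_0,\Sigma_0)$ on $\mathbb R^n$. Let the alternate be $\mathcal N(\theta,\Sigma_1)$ with $\theta\sim\mathcal N(\mu_1,\Sigma_2)$, where $\Sigma_0$ and $\Sigma_1$ are nonsingular. Denote the singular values of $\Sigma_2^{1/2}\Sigma_1^{-1}\Sigma_0^{1/2}$ by $\sigma_1\ge\dots\ge\sigma_n$.

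After whitening and a singular value decomposition, $\pi^0=\gamma$, the alternates are indexed by $X\sim\gamma$, and

$$\log\frac{d\pi^x}{d\pi^0}(z)=\sum_{j=1}^n\sigma_jx_jz_j+q(z)-c(x), \tag{3}$$

where $q$ and $c$ are polynomials of degree at most two. Define $b_j\ge0$ and $\kappa_j$ by

$$b_j(1+b_j)=\sigma_j^2,\qquad \kappa_j=b_j-\tfrac12\log(1+b_j).$$

Then $\kappa_1\ge\dots\ge\kappa_n\ge0$. The same expression occurs in entropic optimal transport between Gaussian measures [15].

The least average loss of exponent with $d$ features is

$$L(d):=\inf_{\dim\mathcal F\le d}\mathsf E\bigl[D(\pi^0\|\pi^X)-D^{\rm MM}_{\mathcal F}(\pi^0\|\pi^X)\bigr].$$

**Theorem II.1.** *For $1\le d\le n+1$,*

$$\sum_{j>d}\kappa_j\ \le\ L(d)\ \le\ \sum_{j\ge d}\kappa_j .$$

*The upper bound is met using the features $z_1,\dots,z_{d-1}$ and $q(z)+\frac12\sum_{j\ge d}b_jz_j^2$.*

Comparing the lower bound at $d$ with the upper bound at $d+1$ gives statement (i) of the abstract. For a zero-mean Gaussian signal in white noise, the features are principal components of the signal together with one weighted energy.

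### B. Observations That Hide the Means of the Features

The lower bound rests on the following fact. One can reveal all but about $d$ dimensions of a Gaussian vector while leaving the means of $d$ given functions almost unchanged.

**Lemma II.2.** *Let $X\sim\gamma$, $m\in L^2(\gamma;\mathbb R^d)$ and $\varepsilon>0$. There is a random vector $Y$ such that the conditional law of $X$ given $Y$ is a Gaussian $\mathcal N(a,\Sigma)$, with $a$ and $\Sigma$ depending on $Y$, and*

$$\Sigma\preceq I,\qquad \operatorname{tr}\Sigma\le d+\varepsilon,\qquad \mathsf E\bigl|\mathsf E[m(X)\mid Y]-\mathsf E\,m(X)\bigr|^2\le\varepsilon .$$

**Lemma II.3.** *If $0\preceq\Sigma\preceq I$ and $K\succeq0$, then*

$$\log\det(I+K^{1/2}\Sigma K^{1/2})\ge\operatorname{tr}\bigl(\Sigma\log(I+K)\bigr).$$

Both lemmas are proved in Appendix A.

*Proof of Theorem II.1.* By (3), $D(\pi^0\|\pi^x)=c(x)-\langle\gamma,q\rangle$.

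For the upper bound, take

$$f(z)=-\sum_{j<d}\sigma_jx_jz_j-q(z)-\tfrac12\sum_{j\ge d}b_jz_j^2 .$$

A Gaussian integral gives

$$\langle\gamma,f\rangle-\log\langle\pi^x,e^f\rangle=D(\pi^0\|\pi^x)-\frac12\sum_{j\ge d}\Bigl[b_j+\frac{\sigma_j^2x_j^2}{1+b_j}-\log(1+b_j)\Bigr].$$

The subtracted term has mean $\sum_{j\ge d}\kappa_j$.

For the lower bound, fix features $\psi$. Let $R$ be diagonal with entries $\rho_j=\sqrt{b_j/(1+b_j)}$, so that $\sigma_j\rho_j=b_j$. Put

$$W=RX+(I-R^2)^{1/2}\xi,\qquad m(x)=\mathsf E[\psi(W)\mid X=x],$$

where $\xi\sim\gamma$ is independent of $X$. Then $W\sim\gamma$. Apply Lemma II.2 to $m$, with $(X,Y)$ independent of $\xi$. The conditional law of $W$ given $Y$ is

$$\mu_Y=\mathcal N\bigl(Ra,\ I-R^2+R\Sigma R\bigr).$$

Write $\tau_j=\mathsf E\,\Sigma_{jj}$. Then $0\le\tau_j\le1$ and $\sum_j\tau_j\le d+\varepsilon$. Lemma II.3 with $K=\operatorname{diag}(b_j)$ gives

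$$\mathsf E\,D(\mu_Y\|\gamma)=I(W;Y)=-\tfrac12\mathsf E\log\det(I-R^2+R\Sigma R)\le\tfrac12\sum_j(1-\tau_j)\log(1+b_j).$$

We also have $\mathsf E\langle\mu_Y,q\rangle=\langle\gamma,q\rangle$, and

$$\mathsf E\bigl[\sigma_jX_j\langle\mu_Y,z_j\rangle\bigr]=b_j\,\mathsf E\,a_j^2=b_j(1-\tau_j).$$

Combining these facts with (3),

$$\mathsf E\,D(\mu_Y\|\pi^X)\le\mathsf E\,D(\pi^0\|\pi^X)-\sum_j(1-\tau_j)\kappa_j\le\mathsf E\,D(\pi^0\|\pi^X)-\sum_{j>d}\kappa_j+\varepsilon\kappa_1 .$$

Now let $f=r^T\psi$ with $|r|\le M$. Since $\langle\mu_Y,\psi\rangle=\mathsf E[m(X)\mid Y]$, inequality (1) yields

$$\langle\gamma,f\rangle-\log\langle\pi^X,e^f\rangle\le D(\mu_Y\|\pi^X)+M\bigl|\mathsf E[m(X)\mid Y]-\mathsf E\,m(X)\bigr| .$$

Take the supremum over $|r|\le M$ and then the expectation. Let $\varepsilon\downarrow0$, and finally let $M\uparrow\infty$ using monotone convergence. This gives

$$\mathsf E\,D^{\rm MM}_{\mathcal F}(\pi^0\|\pi^X)\le\mathsf E\,D(\pi^0\|\pi^X)-\sum_{j>d}\kappa_j. \qquad\blacksquare$$

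## III. The Rank-Constrained Objective

### A. A Nearly Linear Bound

We now specialize to the Gaussian channel

$$\pi^0=\gamma,\qquad \pi^x=\mathcal N\bigl(\rho x,(1-\rho^2)I\bigr),\qquad X\sim\gamma, \tag{4}$$

with $0<\rho<1$ and signal-to-noise ratio $t=\rho^2/(1-\rho^2)$. Let $Z$ have conditional law $\pi^X$, so that $Z\sim\gamma$.

Here $b_j=t$ for every $j$, and $\mathsf E\,D(\pi^0\|\pi^X)=n\kappa$ with $\kappa=t-\frac12\log(1+t)$. For $d\le n$, Theorem II.1 becomes

$$(d-1)\kappa\ \le\ \sup_{\dim\mathcal F\le d}\mathsf E\,D^{\rm MM}_{\mathcal F}(\pi^0\|\pi^X)\ \le\ d\kappa . \tag{5}$$

For this exponent, a feature is therefore worth at most one coordinate. The next theorem gives the corresponding statement for (2).

**Theorem III.1.** *In the model (4), for every $n$ and every $\mathcal F$ of dimension $d$,*

$$\mathsf E\,D^{\rm MM}_{\mathcal F}(\pi^X\|\pi^0)\le C(1+t)^2\,d\log(d+1).$$

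*When $n\ge d$, the features $z_1,\dots,z_d$ achieve $\rho^2d/2$.*

In the language of [4], a bilinear critic of dimension $d$ certifies only $O(d\log d)$ nats of the mutual information $\frac n2\log(1+t)$ at fixed $t$, whatever its encoders.

### B. Describing the Optimal Coefficients

The idea is to show that the optimal function $f_X\in\mathcal F$ has an approximate description of small entropy. Inequality (1) then bounds the objective by that entropy.

Fix $k\ge2$. Call $u:\mathbb R^n\to\mathbb R^k$ *nondegenerate* if $\gamma\{e^Tu=0\}=0$ for every $e\ne0$. Call it *$\lambda$-balanced* if, in addition,

$$|u|\le1,\qquad \langle\gamma,uu^T/|u|\rangle=\lambda I .$$

Taking traces shows that $\lambda\le1/k$. Let $[y]$ denote $y\in\mathbb R^k$ rounded to the nearest point of $(8\sqrt k)^{-1}\mathbb Z^k$.

The first lemma balances the features after damping their largest values. It is a normalization of the kind used for robust estimation of scatter [16].

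**Lemma III.2.** *Let $v:\mathbb R^n\to\mathbb R^k$ be bounded and nondegenerate, and let $0<\lambda<1/(2k)$. There is an invertible matrix $N$ such that $u=Nv/(1+|Nv|)$ is $\lambda$-balanced and $\gamma\{|Nv|>1\}\le2k\lambda$.*

The noise enters through the following proposition, which assumes no smoothness of $x\mapsto y_x$.

**Proposition III.3.** *Let $u$ be $\lambda$-balanced, and let $x\mapsto y_x$ be measurable with $\langle\pi^x,|y_x^Tu|\rangle\le1$. For every set $U$ with $\gamma(U)=\alpha>0$, the entropy of $[y_X]$ conditional on the event $Z\in U$ satisfies*

$$H\bigl([y_X]\mid Z\in U\bigr)\le C\alpha^{-1/2}(1+t)^2\,k\log(1/\lambda).$$

These two results are proved in Appendices B and C.

*Proof of Theorem III.1.* The linear features give $\frac12\rho^2\sum_{j\le d}x_j^2$, whose mean is $\rho^2d/2$. We turn to the upper bound.

*Reduction.* The supremum defining $D^{\rm MM}_{\mathcal F}(\pi^x\|\gamma)$ can be taken over a countable dense subset of the relative interior of $\{f\in\mathcal F:\langle\gamma,e^f\rangle<\infty\}$. By monotone convergence, it suffices to bound

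$$\mathsf E\bigl[\langle\pi^X,f_X\rangle-\log\langle\gamma,e^{f_X}\rangle\bigr] \tag{6}$$

when $x\mapsto f_x$ takes finitely many values, each with $\langle\gamma,e^{f_x}\rangle<\infty$.

Keep the coefficients fixed. Replace $\psi$ by $\psi\,\mathbb I\{|\psi|\le M\}$, append $d$ coordinates to the model, and add $\varepsilon\tanh z_{n+j}$ to the $j$th feature. By dominated convergence, these steps change (6) arbitrarily little. We may thus assume that $v=(1,\psi)$ is bounded and nondegenerate. Put $k=d+1$.

Using the constant coordinate, write $f_x=r_x^Tv$ with $\langle\gamma,e^{f_x}\rangle=1$. Replace $f_x$ by $0$ whenever $\langle\pi^x,f_x\rangle<0$. Then (6) is at most

$$S:=\mathsf E\,f_X^+(Z)<\infty .$$

Let $\ell_x=1+\lfloor\langle\pi^x,|f_x|\rangle\rfloor$. Since $\langle\pi^x,|f_x|\rangle\le2\langle\pi^x,f_x^+\rangle$, we have $\mathsf E\,\ell_X\le1+2S$.

*Description.* For $j\ge1$, apply Lemma III.2 with $\lambda_j=4^{-j}/(2k)$ to obtain $N_j$ and $u_j$. Let $U_j$ be the set of $z$ for which $j$ is the first index with $|N_jv(z)|\le1$. These sets partition the space up to a null set, and $\gamma(U_j)\le4^{1-j}$.

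Put $y_{j,x}=N_j^{-T}r_x/\ell_x$. Then $|y_{j,x}^Tu_j|\le|f_x|/\ell_x$, so Proposition III.3 applies. Define $J$ by $Z\in U_J$, and let

$$T=\bigl(J,\ \ell_X,\ [y_{J,X}]\bigr).$$

A positive integer random variable with mean $\mu$ has entropy at most $1+\log\mu$. Hence

$$\begin{aligned}H(T)&\le C+\log(1+2S)+C(1+t)^2k\sum_j\gamma(U_j)^{1/2}\log(1/\lambda_j)\\&\le\log(1+2S)+C(1+t)^2k\log k .\end{aligned} \tag{7}$$

*Reconstruction.* For $T=(j,\ell,y)$, define

$$\hat f_T(z)=\ell\,\bigl(y^TN_jv(z)-\tfrac18\bigr)^+\,\mathbb I\{z\in U_j\}.$$

Rounding moves a vector by less than $1/8$, and $|N_jv|\le1$ on $U_j$. It follows that $\hat f_T\le f_X^+$ everywhere, and that $\hat f_T(Z)\ge f_X^+(Z)-\ell_X/4$.

The first of these inequalities gives $\langle\gamma,e^{\hat f_T}\rangle\le2$. Applying (1) to the conditional law of $Z$ given $T$, we obtain

$$S-\tfrac14(1+2S)\le\mathsf E\,\hat f_T(Z)\le I(T;Z)+\log2\le H(T)+\log2 .$$

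Together with (7), this gives $S\le C(1+t)^2k\log k$. $\blacksquare$

## IV. Finite Observation Spaces

Let $P$ be a strictly positive distribution on a finite set $\mathsf A\times\mathsf B$. On $\mathsf Z=\mathsf B^n$, take

$$\pi^0=P_{\mathsf B}^{\otimes n},\qquad \pi^a=\prod_{i=1}^nP(\cdot\mid a_i),\qquad A\sim P_{\mathsf A}^{\otimes n}.$$

This is an instance of the problem in [1], with $p=|\mathsf A|^n$ alternates.

**Proposition IV.1.** *There is a constant $C_P$ such that, for all $n$ and all $\mathcal F$ of dimension $d$,*

$$\mathsf E\,D^{\rm MM}_{\mathcal F}(\pi^0\|\pi^A)\le C_P\,d,\qquad \mathsf E\,D^{\rm MM}_{\mathcal F}(\pi^A\|\pi^0)\le C_P\,d\log(d+1).$$

*Proof.* We first realize $P$ by quantizing one coordinate $(X_1,Z_1)$ of the model (4). Given a distribution $Q$ on $\mathsf A\times\mathsf B$, divide the real line into consecutive intervals with Gaussian measures $Q(a,b)$, in a fixed order. Let $(\alpha_Q(y),\beta_Q(y))$ be the label of the interval containing $y$, and let $G(Q)$ be the law of $(\alpha_Q(X_1),\beta_Q(Z_1))$.

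The map $G$ is continuous. The probability that an endpoint separates $X_1$ from $Z_1$ tends to zero as $\rho\uparrow1$, uniformly in $Q$. We can therefore fix $\rho<1$ so that every entry of $G(Q)-Q$ is at most $\min P$ in absolute value. Then $Q\mapsto P+Q-G(Q)$ maps the simplex into itself. A Brouwer fixed point satisfies $G(Q)=P$.

Apply these quantizers in each coordinate. Features on $\mathsf B^n$ become features on $\mathbb R^n$, and $\pi^a$ is the conditional average, given $A=a$, of the quantized measures $\pi^X$. The mismatched divergence is convex in each argument. The claims now follow from Theorem III.1 and the upper bound in (5), which holds trivially for $d>n$. $\blacksquare$

If $P$ is not a product distribution, both unrestricted average divergences are positive multiples of $n$. They are attained with $n(|\mathsf B|-1)$ indicator features. A fixed fraction of the exponent of missed detection therefore takes $\Theta(\log p)$ features. A fixed fraction of the objective (2) takes at least order $\log p/\log\log p$.

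For the example of Section I-B, flip each bit with probability $\delta\in(0,\frac12)$. Taking signs in (4) with $\rho=\cos\pi\delta$ gives the explicit bound

$$\mathsf E\,D^{\rm MM}_{\mathcal F}(\pi^0\|\pi^A)\le d\cot^2(\pi\delta).$$

Two features retain the whole objective (2) when $\delta=0$. For any fixed $\delta\in(0,\frac12)$, retaining one percent of it requires at least order $n/\log n$ features.

## V. Conclusions

At a fixed noise level, nonlinear features lose almost all of the advantage they have for nearly singular alternates. For the Gaussian exponent of missed detection, linear features and one quadratic are optimal up to a single feature. For the rank-constrained objective of Huang and Meyn, the optimum is linear in $d$ up to a logarithm. We do not know whether that logarithm is necessary, and we do not claim that the factor $(1+t)^2$ in Theorem III.1 is sharp.

## Appendix

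### A. Proofs of Lemmas II.2 and II.3

*Proof of Lemma II.2.* Fix $h\in(0,1]$ and an integer $N$, and put $T=Nh$. Define successively

$$Y_i=\sqrt h\,P_iX+\xi_i,\qquad 1\le i\le N .$$

Here the $\xi_i$ are fresh standard Gaussian vectors, and $P_i$ is the orthogonal projection onto the kernel of the $d\times n$ matrix $\operatorname{Cov}(m(X),X\mid Y_1,\dots,Y_{i-1})$. Let $Y=(Y_1,\dots,Y_N)$.

By Bayes' rule, $X$ is conditionally Gaussian at every stage, with covariance at most $I$. The final covariance is $\Sigma=(I+Q)^{-1}$, where $Q=h\sum_iP_i$. We have $0\preceq Q\preceq TI$ and $\operatorname{tr}Q\ge T(n-d)$. Consequently $\Sigma\preceq I-Q/(1+T)$, and

$$\operatorname{tr}\Sigma\le d+n/(1+T).$$

Now condition on $Y_1,\dots,Y_{i-1}$. The pair $(X,Y_i)$ is jointly Gaussian, with canonical correlations at most $\sqrt h$. By Mehler's formula, conditional expectation given $Y_i$ preserves the degree in the Hermite expansion, and has norm at most $h^{j/2}$ on degree $j$.

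The image of $m$ has no component of degree one, because

$$\operatorname{Cov}(m(X),Y_i)=\sqrt h\operatorname{Cov}(m(X),X)P_i=0 .$$

Thus each increment of the martingale $\mathsf E[m(X)\mid Y_1,\dots,Y_i]$ has mean square at most $h^2\,\mathsf E|m(X)|^2$. The increments are orthogonal, so their sum has mean square at most $Th\,\mathsf E|m(X)|^2$. Choose $T$ large, and then $N$ large. $\blacksquare$

*Proof of Lemma II.3.* Let $\{e_i\}$ be an orthonormal eigenbasis of $\Sigma^{1/2}K\Sigma^{1/2}$, and put $y_i=\Sigma^{1/2}e_i$. The left side equals $\sum_i\log(1+y_i^TKy_i)$. The function $\log(1+\cdot)$ is concave and vanishes at zero, and $|y_i|\le1$. Hence

$$\log(1+y_i^TKy_i)\ge y_i^T\log(I+K)\,y_i .$$

Summing over $i$ gives the result. $\blacksquare$

### B. Proof of Lemma III.2

Minimize

$$\langle\gamma,\log(1+|Nv|)\rangle-\lambda\log|\det N|$$

over invertible $N$. By nondegeneracy and compactness of the sphere, there is $c>0$ such that $\gamma\{|e^Tv|\ge c\}\ge\frac12$ for every unit vector $e$. The first term is therefore at least $\frac12\log(1+c\|N\|_{\rm op})$.

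Since $k\lambda<\frac12$, the norm of $N$ is bounded on each sublevel set. It follows that $|\det N|$ is bounded away from zero there, so a minimizer exists.

Varying the minimizer to $(I+\varepsilon E)N$, for arbitrary $E$, gives

$$\Bigl\langle\gamma,\frac{(Nv)(Nv)^T}{|Nv|(1+|Nv|)}\Bigr\rangle=\lambda I .$$

Thus $u$ is $\lambda$-balanced and $\langle\gamma,|u|\rangle=k\lambda$. Finally, $|Nv|>1$ is equivalent to $|u|>\frac12$, and Markov's inequality applies. $\blacksquare$

### C. Proof of Proposition III.3

Fix a $\lambda$-balanced $u$. We attach an ellipsoid to each Gaussian measure, bound its volume and its rate of change, and use it to describe $y_X$.

For $\pi=\mathcal N(a,sI)$, maximize

$$\log\det L-\langle\pi,|Lu|\rangle$$

over positive definite $L$. The Hessian is negative definite. Nondegeneracy gives $\langle\pi,|Lu|\rangle\ge c\|L\|$ for some $c>0$, so there is a unique maximizer. By the implicit function theorem it is smooth in $(a,s)$. Set

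$$B=L^2,\qquad w=Lu,\qquad \Phi(a,s)=\log\det L .$$

The objective can be written as a function of $L^TL$. We may therefore vary $L$ to $(I+\varepsilon E)L$ for arbitrary $E$, which gives Lewis's condition [12]:

$$\langle\pi,ww^T/|w|\rangle=I . \tag{8}$$

Conversely, (8) characterizes the maximizer. It implies $\langle\pi,|w|\rangle=k$. Multiplying (8) by $L^{-1}y$ gives

$$|L^{-1}y|\le\langle\pi,|y^Tu|\rangle\le|y| . \tag{9}$$

In particular, $B\succeq I$ and $\Phi\ge0$.

With $\xi=(z-a)/\sqrt s$, define for $1\le l\le n$ the symmetric matrices

$$A_l=\langle\pi,\xi_l\,ww^T/|w|\rangle,\qquad M_l=\sqrt s\,L^{-1}(\partial_{a_l}B)L^{-1}.$$

The first assertion below is an infinitesimal form of the stability of Lewis weights [17].

**Lemma A.1.** *We have $\|M_l\|\le2\|A_l\|$ and $\sqrt s\,\partial_{a_l}\Phi=-\operatorname{tr}A_l$. Moreover,*

$$\bigl(\tfrac12\Delta_a-\partial_s\bigr)\Phi\le\frac1{2s}\sum_l\|A_l\|^2 .$$

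*Proof.* Write (8) as $B^{-1}=\langle\pi,uu^T/\sqrt{u^TBu}\rangle$ and differentiate in $a_l$. This gives

$$-M_l=A_l-\tfrac12\mathcal QM_l,\qquad \mathcal QM:=\bigl\langle\pi,(w^TMw)\,ww^T/|w|^3\bigr\rangle .$$

The operator $\mathcal Q$ is self-adjoint on symmetric matrices. By (8),

$$0\le\operatorname{tr}(M\,\mathcal QM)\le\langle\pi,|Mw|^2/|w|\rangle=\|M\|^2 .$$

Hence $\|M_l\|\le2\|A_l\|$.

Next put $F(a,s,B)=\langle\mathcal N(a,sI),\sqrt{u^TBu}\rangle$, so that

$$\Phi=k+\max_B\bigl\{\tfrac12\log\det B-F\bigr\}.$$

The envelope theorem gives $\partial_s\Phi=-\partial_sF$ and $\partial_{a_l}\Phi=-\partial_{a_l}F=-\operatorname{tr}A_l/\sqrt s$. Differentiating once more,

$$\partial_{a_l}^2\Phi=-\partial_{a_l}^2F-\frac1{2s}\operatorname{tr}(A_lM_l).$$

For fixed $B$ we have $\partial_sF=\frac12\Delta_aF$. Therefore

$$\bigl(\tfrac12\Delta_a-\partial_s\bigr)\Phi=-\frac1{4s}\sum_l\operatorname{tr}(A_lM_l),$$

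and the bound on $\|M_l\|$ completes the proof. $\blacksquare$

The next estimate is the one that removes the dependence on $n$.

**Lemma A.2.** $\sum_l\|A_l\|^2\le2\Phi$.

*Proof.* We use the following consequence of Lieb's concavity theorem [13, Cor. 3.3]. For a fixed symmetric matrix $H$ and a random symmetric matrix $V$,

$$\mathsf E\operatorname{tr}e^{H+V}\le\operatorname{tr}\exp\bigl(H+\log\mathsf E\,e^V\bigr).$$

Let $G=\sum_l\xi_lA_l-\frac12\sum_lA_l^2$. Apply the inequality to each $\xi_lA_l$ in turn, using $\mathsf E\,e^{\xi_lA_l}=e^{A_l^2/2}$. This yields $\langle\pi,\operatorname{tr}e^G\rangle\le k$.

Put $\hat w=w/|w|$. Apply (1) to the probability measure $(|w|/k)\pi$ and the function $\hat w^TG\hat w$, whose exponential is at most $\operatorname{tr}e^G$. We obtain

$$\langle\pi,|w|\,\hat w^TG\hat w\rangle\le\langle\pi,|w|\log|w|\rangle .$$

By (8) and the definition of $A_l$, the left side is $\frac12\sum_l\|A_l\|^2$.

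To bound the right side, use Jensen's inequality in an eigenbasis of $B$:

$$1\ge|u|^2=|w|^2\,\hat w^TB^{-1}\hat w\ge|w|^2\exp\bigl(-\hat w^T(\log B)\hat w\bigr).$$

Thus $\log|w|\le\frac12\hat w^T(\log B)\hat w$. By (8),

$$\langle\pi,|w|\log|w|\rangle\le\tfrac12\operatorname{tr}\log B=\Phi. \qquad\blacksquare$$

Write $L_x,B_x,\Phi_x$ for the objects attached to $\pi^x$, for which $a=\rho x$ and $s=1-\rho^2$. Put

$$\Theta=(1+t)\,k\log(1/\lambda),$$

and note that $\Theta\ge k\log k\ge1$.

**Lemma A.3.** $\mathsf E\,\Phi_X\le\Theta$ *and* $\mathsf E\,\Phi_X^2\le4\Theta^2$.

*Proof.* Lemmas A.1 and A.2 give $(\frac12\Delta_a-\partial_s)\Phi\le\Phi/s$. Let $\beta$ be a standard Brownian motion in $\mathbb R^n$. By Itô's formula,

$$(1-\tau)\,\Phi(\beta_\tau,1-\tau),\qquad 0\le\tau<1,$$

is a local supermartingale. It is nonnegative, and hence a supermartingale.

At $\tau=0$ we have $L=I/\lambda$, so its initial value is $k\log(1/\lambda)$. Evaluation at $\tau=\rho^2$ proves the first bound.

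The same two lemmas give

$$|\nabla_x\Phi_x|^2=t\sum_l(\operatorname{tr}A_l)^2\le2tk\,\Phi_x .$$

By the Gaussian Poincaré inequality, $\mathsf E\,\Phi_X^2\le\Theta^2+2tk\Theta\le4\Theta^2$. $\blacksquare$

We need one more published result [14, Thm. 1]. Let $X$ have a smooth density $h$ with respect to $\gamma$. Let $V$ have a conditional density $p(v\mid x)$ with $\int\nabla_xp(v\mid x)\,dv=0$, and put $\mathcal I(x)=\int|\nabla_xp|^2/p\,dv$. Then

$$I(X;V)\le\tfrac12\,\mathsf E\bigl[|\nabla\log h(X)|^2+\mathcal I(X)\bigr]. \tag{10}$$

*Proof of Proposition III.3.* All expectations and entropies in this proof are conditional on $Z\in U$. By Lemma A.3 and the Cauchy-Schwarz inequality,

$$\mathsf E\,\Phi_X\le2\Theta\alpha^{-1/2}.$$

The density of $X$ with respect to $\gamma$ is now $h=\omega/\alpha$, where $\omega(x)=\pi^x(U)$. The gradient of $\log\omega$ is $\sqrt t$ times the mean of $\xi$ under $\pi^x(\cdot\mid U)$. Applying (1) to linear functions of $\xi$ gives $|\nabla\log\omega|^2\le2t\log(1/\omega)$. Since $\mathsf E[1/\omega(X)]=1/\alpha$, Jensen's inequality gives

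$$\mathsf E|\nabla\log h(X)|^2\le2t\log(1/\alpha).$$

*A random vector adapted to the ellipsoid.* Let $V=L_Xg$, where $g\sim\mathcal N(0,I_k)$ is independent of $(X,Z)$. Given $X=x$, its law is $\mathcal N(0,B_x)$. By Lemmas A.1 and A.2,

$$\mathcal I(x)=\frac t2\sum_l\|M_l\|^2\le4t\,\Phi_x .$$

Inequality (10) therefore gives $I(X;V)\le5t\Theta\alpha^{-1/2}$.

To bound $H([V]\mid X=x)$, add an independent uniform point of $[-\frac12,\frac12]^k$ to the integer vector $8\sqrt k\,[V]$. The differential entropy of the sum equals $H([V]\mid X=x)$. The sum is within distance $\sqrt k$ of $8\sqrt k\,V$, so its second moment matrix is at most $128kB_x+2kI\preceq130kB_x$. The Gaussian maximum entropy bound gives

$$H([V]\mid X=x)\le\Phi_x+Ck\log k .$$

Consequently,

$$H([V])\le I(X;V)+H([V]\mid X)\le C(1+t)\,\Theta\,\alpha^{-1/2}. \tag{11}$$

*The vector $y_X$ as a difference.* Put $e_x=L_x^{-1}y_x$. By (9), $|e_x|\le1$. Given $X=x$, let $g'$ be a standard Gaussian vector conditioned on $|e_x^Tg'|\le1$, an event of probability at least $\frac12$.

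The density of $g'$ is at most twice the standard Gaussian density. The density of $g'+e_x$ is at most $2e^{3/2}<9$ times that density. Hence the laws of

$$V'=L_Xg',\qquad V''=V'+y_X$$

are each at most nine times the law of $V$. If $p$ is the mass function of $[V]$, then

$$H([V'])\le\mathsf E\bigl[-\log p([V'])\bigr]\le9H([V]),$$

and the same holds for $V''$.

Each coordinate of $[y_X]$ differs from that of $[V'']-[V']$ by at most one grid step. Therefore

$$H([y_X])\le18H([V])+k\log3,$$

and (11) completes the proof. $\blacksquare$
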